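# A Short Proof of the Edge-Reduction Theorem for Square Grid Instances of the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a square grid instance of the traveling salesman problem, the vertices are distinct grid points and the costs are exact Euclidean distances. Heßler and Irnich showed that every optimal tour joins the middle vertex of a (3×3)-vertex block to two other vertices of the block. Their proof has seven cases, several with subcases. We give a short, self-contained proof in which two 2-opt inequalities supply two bounds whose sum contradicts one 3-opt inequality. To exclude a given edge, the proof needs only two of the eight block neighbors. It therefore also extends the edge reduction for the soft-clustered vehicle-routing problem on such grids.

*Key words:* traveling salesman problem, square grid, edge elimination, clustered customers

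## 1. Introduction

The *Euclidean traveling salesman problem* (EucTSP) asks for a shortest tour through a finite set $V$ of points in the plane. The cost of an edge $\{u,v\}$ is the unrounded distance $|uv|$. In a *square grid instance*, we have $V\subset\mathbb Z^2$ after a change of coordinates and scale. The *neighbors* of a grid point are the eight grid points at distance $1$ or $\sqrt2$ from it. A vertex and its neighbors form a *(3×3)-vertex block* if all nine points belong to $V$.

Heßler and Irnich (2020, Theorem 1) showed that optimal tours connect the middle vertex of a block only to its neighbors. They used this result to remove variables from their model of the *soft-clustered vehicle-routing problem* (SoftCluVRP). Their proof, the only one we know, starts from the absence of crossings in optimal tours (Flood 1956). It then distinguishes seven cases, each with its own exchange of edges. Two of them (Cases 1 and 4) use a two-edge exchange that yields a tour for only one relative orientation of the removed edges, which the text does not discuss. We keep their choice of two auxiliary vertices, and our inequality (4) includes an estimate that they also use.

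The other relevant literature concerns edge elimination by the classical 2-opt and 3-opt moves (Croes 1958; Lin 1965). Jonker and Volgenant (1984) derived elimination rules from 2-optimality. Closest to our argument are Hougardy and Schroeder (2014). They confine the tour edges at two auxiliary vertices to cones, truncate these edges at a circle, and apply a 3-opt move that joins the two vertices. We take this plan from them. Their criterion requires a certificate that the two edges at each auxiliary vertex lie in different regions. We avoid this step by orienting the tour, which leaves only one relevant edge at each auxiliary vertex. No result of these papers is assumed below.

This note makes two contributions:

1. We prove the theorem of Heßler and Irnich with the same three exchanges for all edges. Integrality and elementary geometry reduce the main case to two angles of at most $90^\circ$.
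2. We weaken the hypothesis from a complete block to the two neighbors between which the edge passes.

Section 2 collects the inequalities that we need. Section 3 states the results for square grid instances, and Section 4 concludes. The proof of the main statement is given in the Appendix.

## 2. Exchange Inequalities

We write $\angle uvw\in[0^\circ,180^\circ]$ for the angle at $v$, and $\angle(u,v)$ for the angle between two vectors. The first proposition records two 2-opt moves and one 3-opt move.

**Proposition 1.** *Let an optimal tour be oriented so that $x$ directly follows $o$. Let $r$ and $s$ be two further vertices, with $r$ visited before $s$ on the way from $x$ to $o$. Denote the successor of $r$ by $y$ and the predecessor of $s$ by $z$. Then*

$$|ox|-|or|\le |xy|-|ry|, \tag{1a}$$

$$|ox|-|xs|\le |oz|-|sz|, \tag{1b}$$

*and, if $y\ne s$ (equivalently, $z\neq r$),*

$$|ox|-|rs|\le \big(|oy|-|ry|\big)+\big(|xz|-|sz|\big). \tag{1c}$$

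*Proof.* Compare the optimal tour with the tours

$$(o,r,\dots,x,y,\dots,o),\qquad (o,z,\dots,x,s,\dots,o),\qquad (o,y,\dots,z,x,\dots,r,s,\dots,o).$$

The first two arise by reversing the path from $x$ to $r$ and the path from $x$ to $z$, respectively. The third arises by moving the path from $x$ to $r$ between $z$ and $s$. □

*Distance differences.* Let $v'$ lie on the segment $uv$, and let $w$ be any point. The triangle inequality gives

$$|wv|-|uv|\le |wv'|-|uv'|. \tag{2}$$

Next, let $o$ be the origin and let $o,u,v$ be distinct. The Cauchy–Schwarz inequalities $u\cdot(u-v)/|uv|\le|ou|$ and $u\cdot(u-v)/|ou|\le|uv|$ can be rewritten as

$$|ov|\cos\angle(v,u-v)\ \le\ |ou|-|uv|\ \le\ |ov|\cos\angle(v,u). \tag{3}$$

Both are strict unless $o,u,v$ are collinear.

## 3. Square Grid Instances

Section 3.1 treats the EucTSP, and Section 3.2 transfers the result to the SoftCluVRP.

### 3.1. Reduction for the Traveling Salesman Problem

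**Theorem 1.** *Let $V\subset\mathbb Z^2$ be a EucTSP instance, let $o\in V$, and let $p,q\in V$ be neighbors of $o$ with $|pq|=1$. If an edge $\{o,x\}$ of an optimal tour meets the closed segment $pq$, then $x\in\{p,q\}$.*

The proof can be found in the Appendix. The theorem of Heßler and Irnich is an immediate consequence.

**Corollary 1** (Heßler and Irnich 2020, Theorem 1). *In a square grid instance of the EucTSP, every optimal tour joins the middle vertex of a (3×3)-vertex block to two of its eight neighbors.*

*Proof.* The unit segments between consecutive neighbors form the boundary of a square around the middle vertex $o$. Every edge at $o$ meets one of these segments, so Theorem 1 applies. □

### 3.2. Reduction for Clustered Instances

In the SoftCluVRP, capacitated vehicles start and end at a depot. The customers are partitioned into clusters, and each cluster must be served by a single vehicle. The order of the visits within a route is unrestricted.

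**Corollary 2.** *Consider a SoftCluVRP instance whose depot and customers are distinct points of $\mathbb Z^2$, with exact Euclidean costs. Let $i$ and $j$ be customers, and let $p,q\ne j$ be neighbors of $i$ with $|pq|=1$ such that the segments $ij$ and $pq$ meet. If each of $p$ and $q$ belongs to the cluster of $i$ or the cluster of $j$, then no optimal solution uses $\{i,j\}$.*

*Proof.* A route using $\{i,j\}$ visits both clusters completely, and hence visits $p$ and $q$. Reordering a route preserves feasibility, so each route of an optimal solution is an optimal tour of its own vertices. This contradicts Theorem 1. □

The same argument applies if $j$ is the depot and $p,q$ belong to the cluster of $i$. Thus, we recover all edges removed by Corollary 1 of Heßler and Irnich (2020), which requires the whole block around $i$ to lie in one cluster. Corollary 2 also applies to customers on the boundary of a cluster.

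## 4. Conclusions

For grid points with exact Euclidean distances, the edge-reduction theorem follows from three exchange inequalities and two angle bounds. Only two neighbors are needed to exclude an edge, which enlarges the set of removable edges in clustered instances. We have not tested the computational effect of the additional reductions.

## Appendix

**Proof of Theorem 1:**

Suppose that $x\notin\{p,q\}$. By the symmetries of the grid, and after swapping the names $p$ and $q$ if necessary, we may assume

$$o=(0,0),\quad p=(1,0),\quad q=(1,1),\quad x=(a,b)\quad\text{with } 0\le b\le a,\ a\ge2 .$$

Orient the tour so that $x$ follows $o$. Let $r$ be the first of $p,q$ visited after $x$, and let $s$ be the other. With $y$ and $z$ as in Proposition 1, put

$$A=|oy|-|ry|,\qquad B=|xz|-|sz|.$$

We show that $y\ne s$ and $A+B<|ox|-1$. Since $|rs|=1$, this contradicts (1c).

**Degenerate case: $b\in\{0,a\}$.** One of $r,s$ lies on the segment $ox$, and the other is not on the line through $o$ and $x$.

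- If $r$ lies on $ox$, then (1a) reads $|xr|+|ry|\le|xy|$. Hence $y$ is a grid point on the ray from $r$ through $o$. This gives $y\neq s$ and $A=-|or|\le-1$, while $B\le|xs|<|ox|$.
- If $s$ lies on $ox$, then (1b) reads $|os|+|sz|\le|oz|$. Hence $z$ lies on the ray from $s$ through $x$, and $z\ne r$. As $|xs|,|sz|\ge1$, we get $B\le|xs|-2\le|ox|-3$, while $A\le|or|<2$.

**Main case: $0<b<a$.** For $v\in\{p,q\}$, let $K_v$ be the cone of vectors forming an angle of at most $45^\circ$ with $v$:

$$K_p=\{u: u_1\ge|u_2|\},\qquad K_q=\{u:u_1\geq 0,\ u_2\ge0\}.$$

By integrality, *a grid point $u$ in the interior of $K_v$ satisfies $u-v\in K_v$.* The point $x$ is interior to both cones. Therefore $x-v\in K_v$, and with (3) we obtain

$$\angle ovx\ge135^\circ\qquad\text{and}\qquad |ox|-|xv|>|ov|/\sqrt2\qquad\text{for } v\in\{p,q\}. \tag{4}$$

Comparing squared distances, with $a\ge2$ and $b\ge1$, we also have

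$$|xu|\le|xp|<|ox|-1/\sqrt2\qquad\text{for } u\in\{(1,1),(2,0),(2,1),(1,2)\}. \tag{5}$$

*Step 1: $A<0.59$.* Suppose first that $|ry|\ge|or|$. Let $y'$ be the point of the segment $ry$ with $|ry'|=|or|$. Then (1a) and (2) give $|xy'|\ge|xo|$. The triangles $xry'$ and $xro$ have the same side lengths at $r$, so the law of cosines yields

$$\angle xry'\ge\angle xro\ge135^\circ.$$

The angles between three rays from a point sum to at most $360^\circ$. Hence $\angle ory'\le90^\circ$, and (2) gives

$$A\le|oy'|-|or|\le(\sqrt2-1)\,|or|\le2-\sqrt2<0.59.$$

If instead $|ry|<|or|$, then $r=q$ and $|ry|=1$. Now (1a) gives $|xy|\ge|ox|-(\sqrt2-1)$, so (5) excludes $y=(2,1)$ and $y=(1,2)$. For the remaining points $(0,1)$ and $(1,0)$, we have $A=0$.

*Step 2: $y\ne s$ and $B<|ox|-1.59$.* By (4), (1b), and (3),

$$|os|/\sqrt2<|ox|-|xs|\le|oz|-|sz|\le|os|\cos\angle(s,z).$$

Thus $z$ is interior to $K_s$, and so $z-s\in K_s$. Since $r-s\notin K_s$, we have $z\ne r$, that is, $y\ne s$. Since $x-s\in K_s$ as well, we have $\angle xsz\le90^\circ$.

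If $|sz|=1$, then $z\in\{(2,0),(2,1),(1,2)\}$, and (5) gives $B<|ox|-1.7$.

Otherwise, let $z'$ be the point of the segment $sz$ with $|sz'|=\sqrt2$. The angle bound and (5) give

$$|xz'|^2\le|xs|^2+2\le|xp|^2+2=|ox|^2-(2a-3).$$

Using $2a-3\ge a/2$ and $|xz'|<|ox|<\sqrt2\,a$, we find

$$|ox|-|xz'|\ge\frac{2a-3}{|ox|+|xz'|}>\frac{a/2}{2\sqrt2\,a}=\frac{\sqrt2}{8}.$$

By (2), it follows that $B\le|xz'|-\sqrt2<|ox|-\tfrac98\sqrt2<|ox|-1.59$.

Adding the bounds of Steps 1 and 2 gives $A+B<|ox|-1$. □

*Remark.* The closeness of the constants reflects an actual configuration. For $x=(2,1)$, $r=q$, $s=p$, $y=(0,2)$, and $z=(2,-1)$, both (1a) and (1b) hold with equality, and (1c) fails by only $\sqrt5+2\sqrt2-5\approx0.064$.
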